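\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\halmos}{\hfill$\Box$\medskip}

\begin{document}

\title{Tight Sample Complexity Bounds for Compressed Sensing\\
With Group and Structured Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many linear measurements can be saved by knowing that a vector
in $\R^n$ is group $k$-sparse, when errors are measured in the ordinary
$\ell_2$- and $\ell_1$-norms. We show that every matrix with the
$\ell_2$-group robust null space property has at least
$ck\min\{\ln(n/k),\ln l\}$ rows, where $l$ is the number of active groups.
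Thus, once $l$ is at least a fixed power of $n/k$, groups of any size save
only a constant factor. The bound extends to arbitrary decoders and to
other sparsity models, including trees. In the same range, for models with
$e^{O(k)}$ supports, the classical Euclidean error bound with a
sufficiently large constant $\Gamma$ takes
$\Theta(k+\Gamma^{-2}k\ln(n/k))$ measurements. These results follow from a
local form of the Garnaev--Gluskin theorem, proved without volume
estimates. The $\ell_1$ version of the null space property behaves
differently. With groups of size $d$, it can be achieved with $O(k)$
measurements if and only if $\ln(n/k)=O(\ln 2d)$.
\end{abstract}

\section{Introduction}

Robust recovery of $k$-sparse vectors in $\R^n$ takes on the order of
$k\ln(n/k)$ linear measurements. The logarithm is usually explained as the
cost of finding the support. This suggests that it should disappear when
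few supports are possible, for instance when the support is a union of
large known groups. Ranjan and Vidyasagar \cite{RV} pursued this idea while
retaining the decoder and the error norms of conventional compressed
sensing. For this purpose they introduced the group robust null space
property (GRNSP), in an $\ell_2$ and an $\ell_1$ version. In this paper we
study how many rows these properties require, with no restriction on the
matrix. Our contributions are the following:
\begin{itemize}
\item For the $\ell_2$-GRNSP the logarithm cannot be removed, provided that
the number of active groups is at least a fixed power of $n/k$. Changing
the decoder does not help, and neither does replacing groups by trees. We
determine the trade-off between the number of measurements and the constant
in the Euclidean error bound. This is our main result.
\item For the $\ell_1$-GRNSP the logarithm can be removed precisely when
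the group size is at least a fixed power of $n/k$. So the two properties
can have different sample complexities, although they have the same one
for conventional sparsity.
\end{itemize}
Throughout, $c$ and $C$ are positive constants that may change from line to
line. They are absolute unless stated otherwise. The vector $h_S$ agrees
with $h$ on $S$ and vanishes elsewhere.

\section{Conventional Sparsity}

\subsection{Summary of Some Known Bounds}

We begin with the standard upper bound. It follows from
\cite[Theorems 6.13 and 9.2]{FR}, applied to a random sign matrix (or by
taking the identity matrix, if $s$ is comparable to $n$).

\begin{theorem}\label{thm:known}
For $1\le s\le n$, there is a matrix $A$ with $n$ columns of unit Euclidean
norm and at most $Cs\ln(en/s)$ rows, such that
\[
\nm{h_S}_2\le \frac{1}{2\sqrt s}\nm{h_{S^c}}_1+C\nm{Ah}_2
\qquad\forall h\in\R^n,\ |S|\le s .
\]
\end{theorem}

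Its optimality comes from the theorem of Garnaev and Gluskin \cite{GG}: if
$A\in\R^{m\times n}$, $m<n$, and $\nm{h}_2\le\delta\nm{h}_1$ on $\ker A$,
then $\delta^2\ge c\min\{1,\ln(en/m)/m\}$. The proof in \cite{FPRU} packs
the images of sparse vectors into a ball of dimension $m$. It uses all
supports of size about $\delta^{-2}$.

Suppose we know only that $\nm{h_S}_2\le\delta\nm{h}_1$ for $|S|\le l$,
where $l\ll\delta^{-2}$. Packing then gives merely $m\ge cl\ln(n/l)$. The
rank bound of Alon \cite{Alon} gives $\delta^2m\ge c\ln n/\ln(1/\delta)$
for $n^{-1/2}\le\delta\le1/4$. When $n$ is polynomial in $1/\delta$, the
right side is just a constant.

\subsection{Our Contributions}

Theorem \ref{thm:local} shows that the full logarithm is already forced by
sets of size $l=(n/m)^{a}$, for any fixed $a>0$. This size can be
arbitrarily small compared with $m$. A structured model contains few of the
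supports of size $k$, but it usually covers every support of some smaller
size $l$. This is why the theorem applies to such models.

\section{Group Sparsity}

\subsection{Literature Review}

Let $G_1,\ldots,G_g$ partition $[n]$, and let $d_{\max}$ be the largest
group size. A set is \textbf{group $k$-sparse} if it is a union of groups
and has at most $k$ elements. When all groups have size $d$, we write
$n=gd$ and $k=ld$.

\begin{definition}[\cite{RV}]
Let $\rho\in(0,1)$ and $\tau>0$. A matrix $A$ has the
\textbf{$\ell_2$-GRNSP} of order $k$ if, for all $h$ and all group
$k$-sparse $S$,
\begin{equation}\label{eq:l2}
\sqrt k\,\nm{h_S}_2\le\rho\nm{h_{S^c}}_1+\tau\nm{Ah}_2 .
\end{equation}
It has the \textbf{$\ell_1$-GRNSP} of order $k$ if, for the same $h$ and $S$,
\begin{equation}\label{eq:l1}
\nm{h_S}_1\le\rho\nm{h_{S^c}}_1+\tau\nm{Ah}_2 .
\end{equation}
\end{definition}

Clearly \eqref{eq:l2} implies \eqref{eq:l1}. In \cite{RV}, property
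\eqref{eq:l2} is derived from a group restricted isometry property. It is
also shown there that, under \eqref{eq:l1} and with noise of Euclidean norm
at most $\epsilon$, the basis pursuit estimate $\hat x$ satisfies
\begin{equation}\label{eq:bp}
\nm{\hat x-x}_1\le\frac{2}{1-\rho}
\left[(1+\rho)\nm{x_{S^c}}_1+2\tau\epsilon\right]
\end{equation}
for every group $k$-sparse $S$.

The problem is well understood when the tail of $x$ is measured in the
Group LASSO norm $\sum_j\nm{x_{G_j}}_2$. Then $O(k+l\ln(g/l))$ measurements
suffice \cite{EM}, and this is optimal \cite{ADR,DU}. Model-based
compressed sensing \cite{BCDH} obtains similar counts for other models. For
general tails, however, its analysis loses a factor $\sqrt{\ln n}$ in the
error bound \cite{IP}.

For $\ell_1$ error bounds, Indyk and Razenshteyn \cite{IR} achieve
$O(k(1+\log_d(n/k)))$ measurements with a decoder that searches over
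supports. They prove this optimal among matrices that nearly preserve the
$\ell_1$-norm of group sparse vectors. An efficient decoder that projects
onto the model is given in \cite{BBC}. Both decoders use the groups,
whereas basis pursuit does not.

\subsection{Our Contributions}

Section \ref{sec:I} contains the results on Euclidean error bounds, and
Section \ref{sec:II} those on the $\ell_1$-GRNSP. All of the lower bounds
hold for arbitrary matrices. Section \ref{sec:disc} relates the results to
earlier work, Section \ref{sec:ex} gives an example, and Section
\ref{sec:proofs} contains the proofs.

\section{Main Results -- I: Euclidean Error Bounds}\label{sec:I}

\subsection{A Local Garnaev--Gluskin Theorem}

\begin{theorem}\label{thm:local}
Let $1\le l\le n$, $\alpha\ge1$ and $\delta\ge0$. Suppose that
$A\in\R^{m\times n}$ satisfies
\begin{equation}\label{eq:local}
\nm{h_S}_2\le\alpha\nm{h_{S^c}}_2+\delta\nm{h_{S^c}}_1
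\qquad\forall h\in\ker A,\ |S|\le l .
\end{equation}
Then
\[
1+\delta^2m\ \ge\ c\min\left\{\ln l,\ \ln\frac{n}{\alpha^4m}\right\}.
\]
\end{theorem}

\subsection{Sample Complexity Estimates}

\begin{theorem}\label{thm:l2}
Consider any partition of $[n]$ with $d_{\max}\le k\le n$, and let
$l=\lfloor k/d_{\max}\rfloor$. If $A\in\R^{m\times n}$ has the
$\ell_2$-GRNSP of order $k$, with any $\rho<1$ and any $\tau$, then
\[
m\ \ge\ ck\min\{\ln l,\ \ln(n/k)\}.
\]
\end{theorem}

When $l\ge(n/k)^a$ for a fixed $a>0$, this matches Theorem \ref{thm:known},
which ignores the groups.

Next we allow other models and other decoders. A \textbf{$(k,l)$-model} is
a family $\mathcal M$ of subsets of $[n]$ of size at most $k$, such that
some member has size at least $k/2$, and every set of size $l$ lies in a
member. The group $k$-sparse sets form such a model, with $l$ as above. So
do the rooted subtrees with $k$ nodes of a complete binary tree with $n$
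nodes. Here $l=\lfloor k/\log_2(n+1)\rfloor$ and $|\mathcal M|\le4^k$.
For a decoder $\mathcal D:\R^m\to\R^n$, consider the bound
\begin{equation}\label{eq:dec}
\nm{\mathcal D(Ax)-x}_2\le\Gamma\left(\nm{x_{S^c}}_2+
\frac{\nm{x_{S^c}}_1}{\sqrt k}\right)
\qquad\forall x\in\R^n,\ S\in\mathcal M .
\end{equation}
This is the usual guarantee of conventional compressed sensing, in the form
given in \cite{NT}, but required only for supports in the model.

\begin{theorem}\label{thm:dec}
Let $\mathcal M$ be a $(k,l)$-model with $l\ge1$, and let $\Gamma\ge1$.
\begin{enumerate}
\item[(a)] Every pair $(A,\mathcal D)$ satisfying \eqref{eq:dec} has
$m\ge k/2$ and
\[
m\ \ge\ c\,\Gamma^{-2}k\min\{\ln l,\ \ln(n/k)\}.
\]
\item[(b)] If $\Gamma\ge C$, then some pair satisfying \eqref{eq:dec} has
\[
m\ \le\ C\left(k+\ln|\mathcal M|+\Gamma^{-2}k\ln(n/k)\right).
\]
\end{enumerate}
In particular, if $\Gamma\ge C$, $\ln|\mathcal M|=O(k)$ and $l\ge(n/k)^a$
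for a fixed $a>0$, then the least number of measurements is
$\Theta(k+\Gamma^{-2}k\ln(n/k))$.
\end{theorem}

Part (b) is a familiar argument \cite{BCDH,IP}, included to show that part
(a) is tight.

\section{Main Results -- II: $\ell_1$ Error Bounds}\label{sec:II}

In this section there are $g$ groups of size $d$, and $k=ld$ with
$1\le l\le g$. Define
\[
\kappa:=1+\frac{\ln(n/k)}{\ln 2d}.
\]

\begin{theorem}\label{thm:up}
For every $\rho\in(0,1)$, there is a matrix with at most
$C\rho^{-8}\kappa k$ rows, and with columns of Euclidean norm at most one,
that has the $\ell_1$-GRNSP of order $k$ with constants $\rho$ and
$\tau=C\sqrt k$.
\end{theorem}

\begin{theorem}\label{thm:low}
Let $\rho\in(0,1)$ and $0<a<1/2$. Every matrix that has the $\ell_1$-GRNSP
of order $k$, with constant $\rho$ and any $\tau$, has at least
$c(\rho,a)\,\kappa^{a}k$ rows.
\end{theorem}

\begin{corollary}\label{cor:iff}
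Fix $\rho\in(0,1)$. Along any sequence of parameters $(n,k,d)$, the
$\ell_1$-GRNSP can be achieved with $O(k)$ rows if and only if
$\ln(n/k)=O(\ln 2d)$.
\end{corollary}

\section{Discussion of Our Contributions}\label{sec:disc}

\subsection{Euclidean Error Bounds}

Theorem \ref{thm:dec} shows that the logarithm is needed even when the
support can be described with far fewer than $k$ bits. In the range covered
by the theorem, any scheme with $O(k)$ measurements has
$\Gamma^2=\Omega(\ln(n/k))$. For the guarantee \eqref{eq:dec}, the loss in
model-based recovery is therefore unavoidable.

Theorem \ref{thm:l2} also corrects the sample complexity estimate of
\cite{RV}. Take $l=d=N$ and $g=2N^2$. Theorems 4 and 7 of that paper, with
$t=2$, would give the $\ell_2$-GRNSP with $O(k)$ rows, whereas $ck\ln N$
rows are necessary. The discrepancy comes from the union bound used there.
It replaces the dimension of each coordinate subspace by the number of
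groups that the subspace contains.

\subsection{$\ell_1$ Error Bounds}

For the same parameters, Theorem \ref{thm:up} shows that the goal of
\cite{RV} can be reached with a different matrix: basis pursuit satisfies
\eqref{eq:bp} with $O(k)$ measurements. In general it attains the
measurement count of \cite{IR,BBC}, with a decoder that is given no
information about the groups.

Unlike Theorem \ref{thm:dec}, Theorem \ref{thm:low} is specific to
$\ell_1$-norm minimization. Its proof uses \eqref{eq:l1} only on $\ker A$.
By \cite[Theorem 4.14]{FR}, that condition is equivalent to the bound
\[
\nm{z-x}_1\le\frac{1+\rho}{1-\rho}
\left(\nm z_1-\nm x_1+2\nm{x_{S^c}}_1\right)
\quad\mbox{whenever }Az=Ax .
\]

\section{An Example}\label{sec:ex}

Let $l=n/k=N$, fix $\rho$, and let $N\to\infty$. Table \ref{tab} lists the
least possible order of $m/k$ for four group sizes. The last column refers
to error bounds in which the tail is measured in the Group LASSO norm.

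\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$d$ & $\ell_2$-GRNSP & \multicolumn{2}{c|}{$\ell_1$-GRNSP} & Group LASSO\\
& & at least & at most & \\
\hline
$1$ & $\ln N$ & $\ln N$ & $\ln N$ & $\ln N$\\
$\ln N$ & $\ln N$ & $(\ln N)^{0.49}$ & $\ln N/\ln\ln N$ & $1$\\
$e^{\sqrt{\ln N}}$ & $\ln N$ & $(\ln N)^{0.24}$ & $(\ln N)^{0.5}$ & $1$\\
$N$ & $\ln N$ & $1$ & $1$ & $1$\\
\hline
\end{tabular}
\caption{Measurements per nonzero component, up to constant factors.}
\label{tab}
\end{table}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{The Local Garnaev--Gluskin Theorem}

The idea is to average the dual certificates of random sparse vectors into
a matrix $M$ of rank at most $m$. Testing against Riesz products shows that
$M$ correlates poorly with every matrix whose rows are nearly orthogonal. A
variational argument then puts the bulk of $M$ in the range of a matrix $Z$
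with small trace and controlled row sums. A polynomial in $Z$ of low degree
suppresses this bulk while retaining a fixed fraction of the trace of $M$,
and this gives a contradiction.

We write $\nm{\cdot}_F$ and $\ip{\cdot}{\cdot}$ for the Frobenius norm and
inner product, and $f[K]$ for the matrix with entries $f(K_{ab})$. By the
Schur product theorem, $f[K]\succeq0$ whenever $K\succeq0$ and $f$ is
entire with nonnegative Taylor coefficients.

\medskip\noindent\textbf{Proof of Theorem \ref{thm:local}:}
After increasing $\delta$, we may assume that $\Delta:=\delta\sqrt m\ge1$.
Put
\[
t=C_1\Delta,\qquad q=\lceil t^2\rceil,\qquad\mu=m/n .
\]
It suffices to derive a contradiction from
\begin{equation}\label{eq:assume}
l\ge e^{C_2q},\qquad\alpha^4\mu\le e^{-C_2q},
\end{equation}
where $C_1,C_2$ are large absolute constants. The constants $C$ below do
not depend on them. By \eqref{eq:local}, any $l$ columns of $A$ are
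independent, so $m\ge e^{C_2q}$ as well.

\smallskip\emph{Step 1: Certificates.}
Fix $s\in\{4,4^2,\ldots,4^q\}$ and let $p=s/n$. Let $x\in\{0,\pm1\}^n$ have
independent symmetric entries with $\Pr\{x_b\ne0\}=p$. The variables
$\chi_b=x_b/\sqrt p$ are orthonormal. Let $\tilde x=x$ if $x$ has at most
$4s$ nonzero entries, and $\tilde x=0$ otherwise. Note that $4s\le l$.

If $S$ is the support of $\tilde x$, then on $\ker A$ we have
\[
|\ip{\tilde x}{h}|\le2\sqrt s\,
(\alpha\nm{h_{S^c}}_2+\delta\nm{h_{S^c}}_1).
\]
By the Hahn--Banach theorem there are vectors $u,v$, vanishing on $S$, such
that $\nm u_2\le2\alpha\sqrt s$, $\nm v_\infty\le2\delta\sqrt s$, and
\[
y:=\sqrt{m/s}\,(\tilde x+u+v)
\]
lies in the row space of $A$. We take $u=v=0$ when $\tilde x=0$. Thus
\begin{equation}\label{eq:y}
y=y'+y'',\qquad\nm{y'}_\infty\le2\Delta,\qquad
\nm{y''}_2\le4\alpha\sqrt m,\qquad\nm y_2\le3\Delta\sqrt n .
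\end{equation}
Let $M_s=\E[y\chi^T]$, and let $M$ be the average of $M_s$ over the $q$
values of $s$. Then $M$ has rank at most $m$, and
\begin{equation}\label{eq:M}
M=\sqrt\mu\,(\beta I+U+\Theta),
\end{equation}
where the three terms come from $\tilde x$, $u$ and $v$. They satisfy
\[
\beta\ge3/4,\qquad U_{aa}=0,\qquad\nm U_F\le2\alpha\sqrt n,\qquad
|\Theta_{ab}|\le2^{q+1}\delta .
\]
These four facts follow, in order, from Markov's inequality, the identity
$u_ax_a=0$, Bessel's inequality, and $\E|\chi_b|=\sqrt p$.

\smallskip\emph{Step 2: Riesz products.}
Let $\phi(z)=\sinh z-z$. For $V\in\R^{n\times n}$ and $K=VV^T$, define
$\Phi(V)=\Phi_1+\Phi_2+\Phi_3$, where
\[
\Phi_1=\frac{\tr K}{nt^2},\qquad
\Phi_2=\frac{m\nm K_F^2}{n^2t^4},\qquad
\Phi_3=\frac{m\nm{\phi[K]}_F^2}{n^2}.
\]
We claim that
\begin{equation}\label{eq:test}
\ip VM\le15\Delta n\,(1+\Phi(V))\qquad\forall V .
\end{equation}
Fix $s$, and put
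\[
\gamma_a=1+\sqrt p\sum_{b:\,|V_{ab}|>\sqrt p}|V_{ab}| .
\]
Let $f_a$ be the odd part, as a function of $x$, of the product
$\gamma_a\prod_b(1+V_{ab}\chi_b/\gamma_a)$. The quantity $\E|1+z\chi_b|$
equals $1$ if $|z|\le\sqrt p$, and is always at most $1+\sqrt p\,|z|$.
Hence $\E|f_a|\le e\gamma_a$.

Write $f=V\chi+\psi$, and expand $\psi$ in the orthonormal products of
distinct variables $\chi_b$. Let $D=\operatorname{diag}(\gamma_a)$, and let
$K^{\circ j}$ denote the entrywise power. Allowing repeated indices only
adds positive semidefinite terms, so
\[
\E[\psi\psi^T]\preceq\sum_{j=3,5,\ldots}\frac1{j!}\,
D^{1-j}K^{\circ j}D^{1-j}.
\]
Entry $(a,b)$ of the right side is at most $|\phi(K_{ab})|$ in absolute
value. Let $P$ be the orthogonal projection onto the row space of $A$. It
follows that
\begin{align*}
\E\nm{P\psi}_2^2&\le\sqrt m\,\nm{\phi[K]}_F=n\Phi_3^{1/2},\\
\E\nm f_2^2&\le\tr K+\sqrt n\,\nm{\phi[K]}_F
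=n\big(t^2\Phi_1+\mu^{-1/2}\Phi_3^{1/2}\big).
\end{align*}
By \eqref{eq:assume}, both $\alpha^2\mu t^2$ and $\alpha^2\sqrt\mu$ are at
most one. Now \eqref{eq:y} gives
\begin{align*}
\ip V{M_s}&=\E\ip f{y'}+\E\ip f{y''}-\E\ip{P\psi}y\\
&\le2e\Delta\sum_a\gamma_a+4n\big(\Phi_1+\Phi_3^{1/2}\big)^{1/2}
+3\Delta n\Phi_3^{1/4}.
\end{align*}
As $s$ varies, $\sqrt p$ runs through a geometric progression with ratio
two. Those of its values that are below $|V_{ab}|$ sum to at most
$2|V_{ab}|$. So the average of $\sum_a\gamma_a$ over $s$ is at most
$n+2\tr K/q\le n(1+2\Phi_1)$. Averaging the last display proves
\eqref{eq:test}.

\smallskip\emph{Step 3: A variational decomposition.}
Choose $V$ to maximize $\ip VM-30\Delta n\Phi(V)$. The maximum is attained
because of the term $\Phi_1$, and it is nonnegative. By \eqref{eq:test},
\[
\Phi(V)\le1,\qquad\ip VM\le30\Delta n .
\]
Let $\omega=(\phi^2)'$ and $Z=2\mu\,\omega[K]\succeq0$. The gradient
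vanishes at $V$, which means that
\begin{equation}\label{eq:kkt}
M=30\Delta\left(2t^{-2}V+4\mu t^{-4}KV+ZV\right).
\end{equation}
Pairing this with $V$ gives $\nm{Z^{1/2}V}_F^2\le n$.

We have $|\omega(z)|\le C|z|^5\le Ct^{-3}z^2$ for $|z|\le1/t$, and
$|\omega(z)|\le Ct\phi(z)^2$ for $|z|\ge1/t$. Therefore
\[
\sum_{a,b}|Z_{ab}|\le Ctn(\Phi_2+\Phi_3)\le Ctn .
\]
By Markov's inequality there are a number $B\in[1,Ct]$ and a set
$J\subseteq[n]$ with $|J|\ge n/2$, such that $K_{aa}\le4t^2$ and
$\sum_b|Z_{ab}|\le B$ for all $a\in J$. The principal submatrix $Z_J$ then
satisfies $0\preceq Z_J\preceq BI$ and $\tr Z_J\le me^{8t^2}$.

\smallskip\emph{Step 4: A polynomial filter.}
With $T_j$ denoting the Chebyshev polynomials, define
\[
w(z)=\frac{1+2\sum_{j=1}^qT_j(1-2z/B)}{2q+1},
\quad\mbox{so that}\quad
w(B\sin^2\theta)=\frac{\sin(2q+1)\theta}{(2q+1)\sin\theta}.
\]
On $[0,B]$ we have $|w|\le1$, $zw(z)^2\le B/q^2$ and $1-w(z)\le2q^2z$. Let
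$W$ be the matrix $w(Z_J)$, padded with zeros to size $n\times n$, and let
$I_J$ be the coordinate projection onto $J$. The absolute row sums of
$I-2Z_J/B$ are at most $3$. By the Chebyshev recurrence, those of $W$ are
at most $7^q$. Moreover, with $\epsilon=2q^2e^{8t^2}\mu$,
\[
\tr(I_J-W)\le\epsilon n,\qquad\nm{I_J-W}_F^2\le2\epsilon n,\qquad
WZW\preceq(B/q^2)I .
\]
We estimate $\tr(WM)$ in two ways. Since $\tr(I_JU)=0$ and
$\delta=\Delta/\sqrt m$, equations \eqref{eq:M} and \eqref{eq:assume} give
\begin{equation}\label{eq:lowtr}
\frac{\tr(WM)}{\sqrt{mn}}\ge\frac34\Big(\frac12-\epsilon\Big)
-2\alpha\sqrt{2\epsilon}-7^q2^{q+1}\delta\ge\frac14 .
\end{equation}
Next, let $\Pi$ be the orthogonal projection onto the range of $WM$. It has
rank at most $m$, and $\tr(WM)=\tr(\Pi WM)$. H\"older's inequality for
Schatten norms, with exponents $(2,2)$, $(4,4/3)$ and $(2,2)$, gives
\begin{align*}
|\tr(\Pi WV)|&\le\sqrt m\,\nm V_F\le t\sqrt{mn},\\
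\mu|\tr(\Pi WKV)|&\le\mu\,m^{1/4}\nm K_F^{3/2}\le t^3\sqrt{mn},\\
|\tr(\Pi WZV)|&\le\nm{\Pi WZ^{1/2}}_F\nm{Z^{1/2}V}_F
\le(\sqrt B/q)\sqrt{mn}.
\end{align*}
By \eqref{eq:kkt}, we get $\tr(WM)\le C(\Delta/t)\sqrt{mn}$. This
contradicts \eqref{eq:lowtr} when $C_1$ is large.
\halmos

\subsection{Sample Complexity Estimates}

\noindent\textbf{Proof of Theorems \ref{thm:l2} and \ref{thm:dec}(a):}
Suppose \eqref{eq:dec} holds, and let $h\in\ker A$ and $S\in\mathcal M$.
The vector $h_S$ is decoded exactly, and $-h_{S^c}$ has the same
measurements. Applying \eqref{eq:dec} to $-h_{S^c}$ gives
\[
\nm{h_S}_2\le\Gamma\big(\nm{h_{S^c}}_2+\nm{h_{S^c}}_1/\sqrt k\big).
\]
Under \eqref{eq:l2}, the same inequality holds with $\Gamma=1$. In either
case the columns indexed by $S$ are independent, so $m\ge k/2$. The
inequality passes to subsets of $S$. Hence Theorem \ref{thm:local} applies
with $\alpha=\Gamma$ and $\delta=\Gamma/\sqrt k$, and yields
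\[
\min\left\{\ln l,\ \ln\frac n{\Gamma^4m}\right\}\le C\Gamma^2m/k .
\]
It remains to observe that $\ln(\Gamma^4m/k)\le C\Gamma^2m/k$.
\halmos

\noindent\textbf{Proof of Theorem \ref{thm:dec}(b):}
Let $A$ have independent $N(0,1/m)$ entries, with
$m\ge C(k+\ln|\mathcal M|)$. By \cite[Theorem 9.26]{FR} and a union bound,
two properties hold together with positive probability. First,
$\nm{Az}_2\ge\nm z_2/2$ for all $z$ supported on a union of two members of
$\mathcal M$. Second, every submatrix with $k$ columns has norm at most
$\beta:=C(1+\sqrt{k\ln(en/k)/m})$. Splitting an arbitrary $z$ into blocks
of $k$ entries, in decreasing order of magnitude, gives
$\nm{Az}_2\le\beta(\nm z_2+\nm z_1/\sqrt k)$. Let $\hat x$ minimize
$\nm{A\hat x-Ax}_2$ among vectors supported on a member of $\mathcal M$.
Then $\nm{\hat x-x_S}_2\le4\nm{Ax_{S^c}}_2$ for all $S\in\mathcal M$. So
\eqref{eq:dec} holds as soon as $\Gamma\ge1+4\beta$.
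\halmos

\subsection{Construction for the $\ell_1$-GRNSP}

The first lemma is a hypergraph relative of the Ruzsa--Szemer\'edi graphs
with large induced matchings \cite{RS,Fischer}. Its building block is a
matching vector family of the kind used in \cite{DGY}.

\begin{lemma}\label{lem:gadget}
Let $\epsilon\in(0,1]$ and let $w\ge1$ be an integer. There are an integer
$q$ with $\ln q\ge c\epsilon^2\ln2w$, a set $X$ with
$|X|\le C\epsilon^{-4}w$, and subsets $E(\lambda,i)\subseteq X$,
$\lambda\in[q]$, $i\in[w]$, of a common size $s\ge1$, such that:
\begin{itemize}
\item For fixed $\lambda$, the sets $E(\lambda,i)$ are disjoint. We call
their union $X_\lambda$.
\item $|E(\lambda,i)\cap X_{\lambda'}|\le\epsilon s$ whenever
$\lambda\ne\lambda'$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof:}
Choose a prime $p\in[3/\epsilon,6/\epsilon]$, and let $b$ be the largest
integer with $b^{8b}\le w$. If $b<\max\{p,12\}$, then
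$\ln2w\le C\epsilon^{-2}$, and we can take $q=2$ and disjoint singletons.
So assume that $b\ge\max\{p,12\}$.

A \emph{$(q,M,\theta)$-system} consists of maps $H_\omega:[q]\to[M]$,
$\omega\in\Omega$, and permutations $\pi_{\lambda,u}$ of $\Omega$,
$\lambda\in[q]$, $u\in U$, with the following property. For every $\omega$
and all $\lambda\ne\lambda'$, the map $H_{\pi_{\lambda,u}(\omega)}$ takes
equal values at $\lambda$ and $\lambda'$ for at most $\theta|U|$ indices
$u$.

A $(q,M_1,\theta_1)$-system and an $(M_1,M_2,\theta_2)$-system compose to a
$(q,M_2,\theta_1+\theta_2)$-system. Indeed, use the maps
$H^2_{\omega_2}\circ H^1_{\omega_1}$, and let the permutation indexed by
$\lambda$ and $(u_1,u_2)$ send $(\omega_1,\omega_2)$ to
\[
\big(\omega_1',\ \pi^2_{\nu,u_2}(\omega_2)\big),\qquad\mbox{where }\
\omega_1'=\pi^1_{\lambda,u_1}(\omega_1),\quad\nu=H^1_{\omega_1'}(\lambda).
\]

Now let $M\ge p$ be prime, and suppose that
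$x_\lambda,v_\lambda\in\mathbb F_M^j$ satisfy
$\ip{x_{\lambda'}-x_\lambda}{v_\lambda}\ne0$ for $\lambda\ne\lambda'$. Take
$\Omega=\mathbb F_M^j$, $U=[p]$, $H_\omega(\lambda)=\ip\omega{x_\lambda}$
and $\pi_{\lambda,u}(\omega)=\omega+uv_\lambda$. A collision is a
nontrivial linear equation in $u$, so this is a system with $\theta=1/p$.
We use it three times.
\begin{enumerate}
\item Take labels $\lambda\in[b]^b$, with
$x_\lambda=(\lambda,\nm\lambda_2^2)$ and $v_\lambda=(-2\lambda,1)$. The
inner product above equals $\nm{\lambda-\lambda'}_2^2$, so any prime
$M_1\in(b^3,2b^3]$ will do.
\item Use the same formulas for $M_1\le2^b$ labels in $\{0,1\}^b$, with a
prime $M_2\in(b,2b]$.
\item For $M_2$ labels, let $x_\lambda=v_\lambda$ be the unit vectors of
$\mathbb F_p^{M_2}$.
\end{enumerate}
The composition is a $(q,p,3/p)$-system with $q=b^b$, $|U|=p^3$, and
$|\Omega|=(M_1M_2)^{b+1}p^{M_2}\le b^{8b}\le w$. By the choice of $b$, we
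have $\ln q\ge c\ln2w$. The subsets
\[
E(\lambda,\omega)=\big\{(u,\omega',H_{\omega'}(\lambda)):
u\in U,\ \omega'=\pi_{\lambda,u}(\omega)\big\}
\]
of $U\times\Omega\times[p]$ have both required properties. Take
$\lceil w/|\Omega|\rceil$ disjoint copies, and keep $w$ sets for each
$\lambda$.
\halmos

Let $w=\lceil\sqrt d\rceil$. Pad every group to $w^2\le4d$ coordinates, and
divide it into $w$ \emph{packets} of $w$ coordinates each. The added
columns can be deleted at the end. Put $F=(eg/l)^l$ and $\theta=4^{-9}$.

\begin{lemma}\label{lem:peel}
Let $\epsilon\in(0,1]$ and $K\ge l\sqrt w$. Let $\mathcal F$ be a family of
at most $F$ sets, each a union of at most $K$ packets. There is a matrix
$A$ with unit columns and at most $C\epsilon^{-8}\kappa Kw$ rows, with the
following property. For every $T\in\mathcal F$ there is a union $T'$ of at
most $\theta K$ packets such that
\[
\nm{h_T}_1\le4\epsilon\nm h_1+2\nm{h_{T'}}_1+2\sqrt{Kw}\,\nm{Ah}_2
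\qquad\forall h .
\]
\end{lemma}

\noindent\textbf{Proof:}
Take the sets of Lemma \ref{lem:gadget}. Let $B=\lceil C_1K/\epsilon\rceil$
and $r=\lceil C_2\epsilon^{-3}\kappa\rceil$, with $C_1,C_2$ large. In each
of $r$ rounds, give every packet an independent uniform pair
$(\beta,\lambda)\in[B]\times[q]$, its \emph{bucket} and \emph{label}.

Fix $T$. A packet of $T$ is \emph{isolated} in a round if no other packet
of $T$ shares its bucket. It is \emph{crowded} if it is isolated in fewer
than $r/2$ rounds. A packet outside $T$ is \emph{confused} if, in more than
$\epsilon r$ rounds, it receives the same pair as some packet of $T$. Let
$T'$ be the union of the crowded and the confused packets.

Reveal the buckets of $T$ one at a time. Each draw repeats an earlier
bucket of its round with conditional probability at most $1/C_1$. If more
than $\theta K/2$ packets are crowded, there are at least $\theta Kr/8$
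repeats. This has probability at most
\[
2^{Kr}C_1^{-\theta Kr/8}\le e^{-Kr}\le1/(4F),
\]
where we used $\kappa\sqrt w\ge c\ln(2dg/l)$.

Given the draws of $T$, the other packets are confused independently, each
with probability at most
\[
\big(eK/(\epsilon Bq)\big)^{\lceil\epsilon r\rceil}
\le q^{-\epsilon r}\le(2dg/l)^{-cC_2}.
\]
The probability that at least $u=\lceil\theta K/2\rceil$ of them are
confused is at most $(egw\,q^{-\epsilon r}/u)^u\le1/(4F)$, since $w\le d$
and $K\ge l$. We can therefore fix the draws so that $T'$ has at most
$\theta K$ packets for every $T\in\mathcal F$.

Index the rows of $A$ by $[r]\times[B]\times X$. If a packet receives
$(\beta,\lambda)$ in round $j$, then its $i$-th column has the entry
$(rs)^{-1/2}$ in the rows $(j,\beta,z)$, $z\in E(\lambda,i)$. All other
entries are zero. Given $T$, let $\mathcal R$ be the set of rows used by
its packets in the rounds where they are isolated. Then
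$|\mathcal R|\le Kwrs$, and each row in $\mathcal R$ meets exactly one
column of $T$. Let $f_i$ be the fraction of the nonzero entries of column
$i$ that lie in $\mathcal R$. Summing the triangle inequality over these
rows gives
\[
\sum_{i\in T}f_i|h_i|\le\sum_{i\notin T}f_i|h_i|+\sqrt{Kw}\,\nm{Ah}_2 .
\]
We have $f_i\ge1/2$ on $T\setminus T'$, and Lemma \ref{lem:gadget} gives
$f_i\le2\epsilon$ outside $T\cup T'$. The conclusion follows.
\halmos

\noindent\textbf{Proof of Theorem \ref{thm:up}:}
As in \cite{GLPS}, we use layers of geometrically decreasing size. Let
$K_j=\theta^jlw$ and $\epsilon_j=\rho4^{-j}/32$, and let $J$ be the first
index with $K_J<l\sqrt w$. Let $\mathcal F_0$ consist of the unions of $l$
groups. For $j<J$, Lemma \ref{lem:peel} with parameters $\epsilon_j,K_j$
gives a matrix $A_j$ and a family
$\mathcal F_{j+1}=\{T':T\in\mathcal F_j\}$. Since $4^8\theta=1/4$, these
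matrices have at most $C\rho^{-8}\kappa k$ rows in total.

Take $A_J$ from Theorem \ref{thm:known} with
$s=\lceil K_Jw/\epsilon_J^2\rceil$, or take the identity if $s>gw^2$. Then
\[
\nm{h_T}_1\le4\epsilon_J\nm h_1+C\sqrt{K_Jw}\,\nm{A_Jh}_2
\qquad\forall T\in\mathcal F_J .
\]
Here $cl\le s\le C\rho^{-2}kw^{-1/4}$, because
$(16\theta)^J\le\theta^{J/2}<w^{-1/4}$. So $A_J$ has at most
$Cs\kappa\ln2d\le C\rho^{-2}\kappa k$ rows.

Stack the matrices $2^{-(j+1)/2}A_j$ to form $A$. Its columns have norm at
most one. Chaining the inequalities gives, for $T\in\mathcal F_0$,
\[
\nm{h_T}_1\le\sum_{j=0}^J2^j\big(4\epsilon_j\nm h_1
+C\sqrt{K_jw}\,\nm{A_jh}_2\big)
\le\frac\rho4\nm h_1+C\sqrt k\,\nm{Ah}_2 .
\]
This implies \eqref{eq:l1}.
\halmos

\subsection{Covering Lemmas}

Let $\gamma$ be the standard Gaussian measure, $G,G'$ independent standard
Gaussian vectors, and $B_2$ the Euclidean unit ball. We write $K^\circ$ for
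the polar of $K$, and $N(K,L)$ for the number of translates of $L$ needed
to cover $K$. Covering estimates with the optimal logarithm were recently
proved by Paouris and Pathak \cite{PP}, using stochastic localization; see
also \cite{Biz}. The next lemma is a variant of their estimate. We need it
in a position other than theirs, so we include a proof.

\begin{lemma}\label{lem:ent}
Let $K\subset\R^m$ be a symmetric convex body with $\gamma(K)\ge e^{-u}$.
There is an orthogonal projection $\Pi$ with $\dim\ker\Pi\le u$ such that
\[
\ln N(\Pi K^\circ,\epsilon B_2)\le C\epsilon^{-2}\ln(e+m\epsilon^2)
\qquad\forall\epsilon>0 .
\]
\end{lemma}

\noindent\textbf{Proof:}
Choose a subspace $E$ of least dimension with
$\gamma_E(K\cap E)\ge e^{-u+\operatorname{codim}E}$, and let $\Pi$ project
onto it. Then $\operatorname{codim}E\le u$, and the polar of $K\cap E$ in
$E$ is $\Pi K^\circ$. From now on we work in $E$, and write $K$ for
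$K\cap E$.

Consider $\gamma$ conditioned on $K$. Its one-dimensional marginal
densities are even and log-concave. By the minimality of $E$, they are at
most $e/\sqrt{2\pi}$ at the origin, and hence everywhere. So each marginal
has variance at least $2\pi/(12e^2)>1/16$. By Caffarelli's theorem
\cite{Caf}, this measure is the image of $\gamma$ under a Lipschitz map $T$
whose Jacobian is symmetric, with $0\preceq DT\preceq I$. The Gaussian
Poincar\'e inequality gives
$H_0:=\E\,DT(G)\succeq\E\,DT(G)^2\succeq I/16$.

For $0<\zeta\le1/2$, let $f(x)=\E\,T(\zeta x+\sqrt{1-\zeta^2}\,G')\in K$,
and write $Df=\zeta H$. Then $0\preceq H\preceq I$ and $\E H(G)=H_0$.
Integration by parts and Bessel's inequality give
$\sum_i(\partial_iH)^2\preceq2\zeta^2I$. We now use the Maurey--Pisier
inequality \cite{Pis86}, followed by the bound
$\E\tr\exp(\sum_iG'_iY_i)\le\tr\exp(\frac12\sum_iY_i^2)$ for symmetric
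matrices $Y_i$ \cite{Tropp}. For $\theta>0$ they give
\[
\E\tr e^{\theta(H_0-H(G))}
\le\E\tr\exp\Big(\frac{\pi\theta}2\sum_iG_i'\,\partial_iH(G)\Big)
\le me^{3\theta^2\zeta^2}.
\]
Let $Y(x)$ be the positive part of $H_0-H(x)-I/32$. Then
$H\succeq I/32-Y$, and optimizing over $\theta$ shows that
$\E\tr Y(G)\le me^{-c_0/\zeta^2}$, with $c_0=1/12288$.

Let $\psi$ be the nearest point map onto $\epsilon^{-2}K^\circ$. It is odd,
and $0\preceq D\psi\preceq I$ almost everywhere. With
$G_s=sG+\sqrt{1-s^2}\,G'$, the Gaussian covariance identity gives
\begin{align*}
\epsilon^{-2}\ge\E\ip{\psi(G)}{f(G)}
&=\zeta\int_0^1\E\tr\big(D\psi(G_s)H(G)\big)\,ds\\
&\ge\zeta\Big(\frac1{32}\E\tr D\psi(G)-me^{-c_0/\zeta^2}\Big).
\end{align*}
Let $W$ be the Gaussian width of $K^\circ\cap\epsilon B_2$. The point
$\psi(G)$ maximizes $\ip Gx-\nm x_2^2/2$ over $\epsilon^{-2}K^\circ$, so
\[
\E\tr D\psi(G)=\E\ip G{\psi(G)}\ge\epsilon^{-2}(W-1/2).
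\]
The choice $\zeta^2=c_0/\ln(e+m\epsilon^2)$ now gives
$W^2\le C\ln(e+m\epsilon^2)$.

The intersection of $K^\circ$ with any ball of radius $\epsilon$ lies in a
translate of $2(K^\circ\cap\epsilon B_2)$. By Sudakov's inequality, it can
be covered by $\exp(CW^2/\epsilon^2)$ balls of radius $\epsilon/2$.
Multiplying these bounds over the radii $2\epsilon,4\epsilon,\ldots$
completes the proof.
\halmos

Fix $\alpha\in(1,2)$. Pisier's theorem \cite[Chapter 7]{Pis89} states that
every symmetric convex body in $\R^m$ has an invertible linear image $B$
with
\begin{equation}\label{eq:pisier}
\max\{\ln N(B_2,tB),\ \ln N(B_2,tB^\circ)\}\le C_\alpha mt^{-\alpha}
\end{equation}
for all $t\ge1$. The volume bound extends this to all $t>0$, with a larger
$C_\alpha$.

\begin{lemma}\label{lem:pos}
If $B$ satisfies \eqref{eq:pisier} and $2\le u\le m$, then there is an
orthogonal projection $\Pi$ with $\dim\ker\Pi\le u$ such that
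\[
\ln N(\Pi B,tB_2)\le C'_\alpha(m/u)^{2/\alpha-1}\,mt^{-2}\ln(e+t)
\qquad\forall t>0 .
\]
\end{lemma}

\noindent\textbf{Proof:}
We follow the argument of Kuelbs and Li \cite{KL}, with constants depending
on $\alpha$. Let $K_\lambda=\lambda\sqrt m\,B^\circ$ and
$\varphi(\lambda)=-\ln\gamma(K_\lambda)$. By Gaussian isoperimetry,
$K_\lambda+\sqrt{2\varphi(\lambda)}\,B_2$ has measure at least $1/2$. Use
\eqref{eq:pisier} to cover this set by translates of $K_{2\lambda}$. No
translate has larger measure than $K_{2\lambda}$ itself, so
\[
\varphi(2\lambda)\le\ln2
+Cm\big(\varphi(\lambda)/(\lambda^2m)\big)^{\alpha/2}.
\]
Let $\beta=2\alpha/(2-\alpha)$ and
$Y=\sup\{\lambda^\beta\varphi(\lambda)/m:\varphi(\lambda)\ge2\}$. This is
finite, because $\varphi(\lambda)=O(\ln(1/\lambda))$ near zero and
$\varphi$ decreases to zero. The display gives $Y\le CY^{\alpha/2}$, so
$Y\le C$. Hence $\varphi(\lambda)\le u$ for $\lambda=(Cm/u)^{1/\beta}\ge1$.
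Apply Lemma \ref{lem:ent} to this $K_\lambda$, with
$\epsilon=t/(\lambda\sqrt m)$.
\halmos

\subsection{Lower Bound for the $\ell_1$-GRNSP}

\noindent\textbf{Proof of Theorem \ref{thm:low}:}
Choose $\alpha\in(1,2)$ with $\alpha\ge4a$. In this proof constants may
depend on $\rho$ and $\alpha$. We may assume that $A$ has rank $m$. Put
$R=m/k\ge1$ and $\eta=(1-\rho)/7$. It suffices to show that
$\kappa\le CR^{4/\alpha}$.

Let $B$ be the image of the $\ell_1$ unit ball under $A$, and let
$\nm\cdot_B$ be the norm with unit ball $B$. After a change of basis in
$\R^m$, we may assume \eqref{eq:pisier}. Apply \eqref{eq:l1} to the
difference between $z$ and an $\ell_1$-minimal preimage of $Az$. This gives
\begin{equation}\label{eq:quot}
\nm{z_T}_1-\rho\nm{z_{T^c}}_1\le\nm{Az}_B
\end{equation}
for all $z$ and all group $k$-sparse $T$. In particular, columns from
different groups are $(1-\rho)$-separated in $B$, so $m\ge c\ln g$ by
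volume. This settles the case of bounded $k$. We may therefore assume that
$k$ is large.

Let $u=c_1k$, with $c_1$ so small that $(9e/\eta)^u\le e^{\eta^2k/4}$. By
\eqref{eq:pisier}, we can choose $r=cR^{-1/\alpha}\le1$ with
$N(rB_2,\eta B)\le e^u$. Put $t=r\sqrt d/2$, and take $\Pi$ from Lemma
\ref{lem:pos}. Then $N:=N(\Pi B,tB_2)$ satisfies
\begin{equation}\label{eq:N}
\ln N\le CR^{4/\alpha}\,l\ln2d .
\end{equation}

Identify $\R^n$ with $\R^g\otimes\R^d$. Let $\Xi$ be the set of vectors in
$\{0,\pm1\}^g$ with exactly $l$ nonzero entries. For $i\in[d]$, call
$\xi'\in\Xi$ an \emph{$i$-partner} of $\xi\in\Xi$ if their supports share
at most $\eta l$ elements and
\[
\nm{\Pi A((\xi-\xi')\otimes e_i)}_2\le2tl .
\]
Partition $\Xi$ into $N$ cells, according to a ball of the cover that
contains $\Pi A(\xi\otimes e_i)/l$. If $\xi$ has no $i$-partner, then every
member of its cell overlaps it in more than $\eta l$ places. So the
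fraction of $\Xi$ without an $i$-partner is at most $N2^l(l/g)^{\eta l}$.
If this bound exceeds $1/(4d)$, then \eqref{eq:N} gives
$\kappa\le CR^{4/\alpha}$, as desired. We show that the opposite case is
impossible.

In that case, by averaging, there is a union $T$ of $l$ groups with the
following property. For a uniform sign vector
$\sigma=\sum_i\xi_i\otimes e_i$ on $T$, with probability at least $3/4$,
every $\xi_i$ has an $i$-partner. Choose the partner $\xi_i'$ as an odd
function of $\xi_i$, and let $\xi_i'=\xi_i$ if there is none. Define
\[
z(\sigma)=\frac1{2k}\sum_{i=1}^d(\xi_i-\xi_i')\otimes e_i .
\]
The summands are independent and centered, so
$\E\nm{\Pi Az(\sigma)}_2^2\le t^2/d=r^2/4$. Thus, with probability at least
$1/2$, all partners exist and $Az(\sigma)$ lies in
$Q=\{y\in B:\nm{\Pi y}_2\le r\}$.

Partition $Q$ into at most $e^u$ parts, according to a translate of
$\eta B$ that contains $\Pi y$. Within a part, the vectors $y-\Pi y$ lie in
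a translate of $4B\cap\ker\Pi$, which is covered by $(9/\eta)^u$ translates
of $\eta B$. So $Q$ splits into at most $e^{\eta^2k/4}$ classes of
$B$-diameter at most $4\eta$. One class receives a set $\Sigma$ of sign
vectors, all having partners, of probability at least
$\frac12e^{-\eta^2k/4}>e^{-\eta^2k/2}$.

By the bounded differences inequality, the Hamming distance between
$\Sigma$ and $-\Sigma$ is at most $\eta k$. So there are
$\sigma,\sigma'\in\Sigma$ that differ in at least $(1-\eta)k$ places. The
vector $z=z(\sigma)-z(\sigma')$ satisfies
\[
\nm{z_T}_1\ge1-2\eta,\qquad\nm{z_{T^c}}_1\le1,\qquad\nm{Az}_B\le4\eta .
\]
Now \eqref{eq:quot} gives $1-\rho\le6\eta$, a contradiction.
\halmos

Corollary \ref{cor:iff} is immediate from Theorems \ref{thm:up} and
\ref{thm:low}.

\section{Conclusions}

We have shown that the benefit of group sparsity depends on the norm in the
recovery guarantee. For the classical Euclidean guarantee, and for the
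$\ell_2$-GRNSP, the sample complexity remains $k\ln(n/k)$ once the number
of active groups is a fixed power of $n/k$. For the $\ell_1$-GRNSP it drops
to $O(k)$ exactly when the group size is at least a fixed power of $n/k$.

Two questions are left open. First, we do not know whether $\ln l$ can be
removed from the minimum in Theorem \ref{thm:l2}, that is, whether very few
active groups allow a saving. Second, Theorems \ref{thm:up} and
\ref{thm:low} locate the threshold for $O(k)$ measurements, but beyond it
they determine $m/k$ only between $\kappa^{1/2-o(1)}$ and $\kappa$.

\begin{thebibliography}{99}

\bibitem{RV} S. Ranjan and M. Vidyasagar, ``Tight performance bounds for
compressed sensing with conventional and group sparsity,''
arXiv:1606.05889.

\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to
Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{GG} A. Yu. Garnaev and E. D. Gluskin, ``On widths of the Euclidean
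ball,'' \emph{Soviet Math. Dokl.}, vol. 30, 1984.

\bibitem{FPRU} S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, ``The
Gelfand widths of $\ell_p$-balls for $0<p\le1$,'' \emph{J. Complexity},
vol. 26, 2010.

\bibitem{Alon} N. Alon, ``Perturbed identity matrices have high rank: proof
and applications,'' \emph{Combin. Probab. Comput.}, vol. 18, 2009.

\bibitem{EM} Y. C. Eldar and M. Mishali, ``Robust recovery of signals from
a structured union of subspaces,'' \emph{IEEE Trans. Inf. Theory}, vol. 55,
2009.

\bibitem{ADR} U. Ayaz, S. Dirksen, and H. Rauhut, ``Uniform recovery of
fusion frame structured sparse signals,'' arXiv:1407.7680.

\bibitem{DU} S. Dirksen and T. Ullrich, ``Gelfand numbers related to
structured sparsity and Besov space embeddings with small mixed
smoothness,'' arXiv:1702.06781.

\bibitem{BCDH} R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde,
``Model-based compressive sensing,'' \emph{IEEE Trans. Inf. Theory},
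vol. 56, 2010.

\bibitem{IP} P. Indyk and E. Price, ``K-median clustering, model-based
compressive sensing, and sparse recovery for earth mover distance,'' in
\emph{Proc. STOC}, 2011.

\bibitem{IR} P. Indyk and I. Razenshteyn, ``On model-based RIP-1
matrices,'' arXiv:1304.3604.

\bibitem{BBC} B. Bah, L. Baldassarre, and V. Cevher, ``Model-based
sketching and recovery with expanders,'' arXiv:1402.1035.

\bibitem{NT} D. Needell and J. A. Tropp, ``CoSaMP: Iterative signal
recovery from incomplete and inaccurate samples,'' \emph{Appl. Comput.
Harmon. Anal.}, vol. 26, 2009.

\bibitem{RS} I. Z. Ruzsa and E. Szemer\'edi, ``Triple systems with no six
points carrying three triangles,'' \emph{Colloq. Math. Soc. J\'anos
Bolyai}, vol. 18, 1978.

\bibitem{Fischer} E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova,
R. Rubinfeld, and A. Samorodnitsky, ``Monotonicity testing over general
poset domains,'' in \emph{Proc. STOC}, 2002.

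\bibitem{DGY} Z. Dvir, P. Gopalan, and S. Yekhanin, ``Matching vector
codes,'' \emph{SIAM J. Comput.}, vol. 40, 2011.

\bibitem{GLPS} A. C. Gilbert, Y. Li, E. Porat, and M. J. Strauss,
``Approximate sparse recovery: optimizing time and measurements,''
\emph{SIAM J. Comput.}, vol. 41, 2012.

\bibitem{PP} G. Paouris and R. Pathak, ``Optimal mean width and metric
entropy estimates for convex bodies,'' arXiv:2607.29522.

\bibitem{Biz} P. Bizeul, ``Optimal $MM^*$ bounds for convex bodies,''
arXiv:2607.29458.

\bibitem{Caf} L. A. Caffarelli, ``Monotonicity properties of optimal
transportation and the FKG and related inequalities,'' \emph{Comm. Math.
Phys.}, vol. 214, 2000.

\bibitem{Pis86} G. Pisier, ``Probabilistic methods in the geometry of
Banach spaces,'' in \emph{Lecture Notes in Math.}, vol. 1206. Springer,
1986.

\bibitem{Tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random
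matrices,'' \emph{Found. Comput. Math.}, vol. 12, 2012.

\bibitem{Pis89} G. Pisier, \emph{The Volume of Convex Bodies and Banach
Space Geometry}. Cambridge University Press, 1989.

\bibitem{KL} J. Kuelbs and W. V. Li, ``Metric entropy and the small ball
problem for Gaussian measures,'' \emph{J. Funct. Anal.}, vol. 116, 1993.

\end{thebibliography}

\end{document}
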